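# Blending Heuristics in Hindsight: Only Exponential Rules Are Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic Blending (HUBL) mixes Monte-Carlo returns into the bootstrapped targets of offline RL, giving the return more weight on better trajectories. Its existing theory assumes that this weight is a function of the state. We ask which return-dependent weights are *safe*, meaning that with unlimited data the learned policy is never worse than the behavior policy. In stochastic MDPs, we show that the exact worst-case loss is given by an iterated logistic map and vanishes only for constant weights. In deterministic MDPs, we prove a zero–one law for positive, continuous, nondecreasing rules. Exponential rules are safe at every horizon. Every other rule can turn a nearly optimal behavior policy into a nearly worthless one, and so can HUBL's published Sigmoid and Rank rules. For log-concave rules, we find the exact horizon at which safety is lost. We also give an exponential rule that is safe in stationary discounted deterministic MDPs.

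## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged trajectories. A basic requirement is that, given enough data, the learned policy should do at least as well as the policy that produced the logs.

HUBL (Geng et al., 2024) relabels each logged transition with reward $\tilde r=r+\gamma\lambda h'$ and discount $\tilde\gamma=\gamma(1-\lambda)$. Here $h'$ is the Monte-Carlo return from the next step and $\lambda\in[0,1]$ is a blending factor. Its distinctive design choice is to pick $\lambda$ *in hindsight*, as an increasing function of the trajectory's performance. Geng et al. propose a Sigmoid rule and a Rank rule, and Rank wins most often in their experiments, which mainly use deterministic dynamics.

Their analysis treats $h$ and $\lambda$ as functions of the state, a simplification they acknowledge. It removes the correlation between $\lambda$ and $h'$, so the shape of the increasing function plays no special role. We ask whether the shape matters: **which increasing functions of the return can be used as blending factors without ever falling below the behavior policy?**

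One would expect trouble under stochastic dynamics, where high returns can be due to luck. Under deterministic dynamics every logged return can be reproduced, and reweighting trajectories by any positive increasing function of the return raises the mean return. Nevertheless, almost every blending rule fails there too. With returns in $[0,1]$ and horizon $H$, the worst-case loss against the behavior policy is as follows.

| Blending rule | All MDPs | Deterministic MDPs |
|---|---|---|
| Constant | $0$ | $0$ |
| Increasing exponential | $\to1$ as $H\to\infty$ | $0$ |
| Any other positive continuous nondecreasing rule | $\to1$ | $0$ up to a critical horizon, then $\to1$ |
| Rank | $\to1$ | $\to1$ |

Theorem 1 gives the exact loss over all MDPs at every horizon. Theorem 2 locates the critical horizon, exactly so for log-concave rules. Theorem 3 proves the deterministic zero–one law. Theorem 4 extends the positive result to stationary discounted problems.

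## 2 Related Work

**RL with heuristics.** With a constant $\lambda$ and heuristic $V^\mu$, blending computes the $\kappa$-greedy policy of Efroni et al. (2018), with $\kappa=1-\lambda$. Their Lemma 5 shows that this policy improves on $\mu$, which is the first row of the table. Cheng et al. (2021) introduced *improvable* heuristics, and we use their argument in Theorem 4. These results, like those of Geng et al. (2024), concern factors that do not depend on the realized return.

**Multi-step returns.** Kozuno et al. (2021) analyze the fixed point of Peng's $Q(\lambda)$, and Kim and Oh (2026) use that operator offline. Daley (2026) extends the fixed-point analysis to state–action-dependent traces. Daley et al. (2023) allow traces that depend on the preceding history. In HUBL, the weight depends on the past and also on the future return that it multiplies.

**Weighting trajectories by their return.** Ghosh et al. (2020) show that reweighting by any positive increasing function raises the mean return. Hong et al. (2023) resample offline data with exponential weights in deterministic MDPs, and show that stochasticity breaks their argument. Related failures of outcome-conditioned imitation appear in Paster et al. (2022), Brandfonbrener et al. (2022) and Eysenbach et al. (2022). Thus the qualitative danger of luck is known. To our knowledge, its exact cost for blending and the deterministic classification are new.

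**Weighted means and money pumps.** The weighted mean $\mathbb E[f(G)G]/\mathbb E[f(G)]$ appears in decision theory (Chew, 1983) and insurance (Furman and Zitikis, 2008). Its exponential case is the Esscher premium (Bühlmann, 1980), whose translation invariance is classical. Exponential utilities play a similarly distinguished role in dynamic programming (Marthe et al., 2023). Our lower bounds adapt the idea of a money pump (Green, 1987). Our safety proof uses the inequality that defines expectiles (Newey and Powell, 1987) and a cross-ratio in the style of Birkhoff (1957).

## 3 Background

### 3.1 Offline RL and Notation

An *instance* consists of a finite episodic MDP and a Markov behavior policy $\mu$. States are divided into layers $1,\dots,H$ with $H\ge2$, so time is part of the state. Rewards $r(s,a)$ are nonnegative, and every trajectory has return $R=\sum_t r_t\le1$. We take $\gamma=1$ unless stated otherwise. An instance is *deterministic* if its transitions are deterministic. Its initial state may be random.

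We delete all states and actions that $\mu$ never visits, so the learner stays within the data support. We write $h_t=\sum_{k\ge t}\gamma^{k-t}r_k$, and let $G_s$ be the random return of $\mu$ from $s$. Thus $V^\mu(s)=\mathbb EG_s$.

### 3.2 Blending Rules and Safety

With unlimited data, dynamic programming on HUBL's relabeled transitions solves

$$
\tilde Q(s,a)=r(s,a)+\gamma\,\mathbb E_\mu\big[\lambda h'+(1-\lambda)\tilde V(s')\mid s,a\big],
\qquad \tilde V(s)=\max_a\tilde Q(s,a), \tag{1}
$$

with $h'=\tilde V=0$ after the last layer. The expectation is over whole trajectories passing through $(s,a)$. We let $\hat\pi$ be any deterministic policy that is greedy for $\tilde Q$.

The empirical coefficients of (1) converge almost surely as the dataset grows. Hence tabular value iteration, with or without a vanishing pessimism penalty, eventually outputs such a $\hat\pi$.

A *rule* sets $\lambda=f(R)$ for a nondecreasing $f:[0,1]\to[0,1]$. It is *regular* if $f$ is continuous and $f(0)>0$. It is *exponential* if $f(x)=f(0)e^{\beta x}$ with $f(0)>0$ and $\beta\ge0$. For $\alpha\in(0,1]$, two further examples are

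$$
\text{Sigmoid: } f(x)=\frac{\alpha}{1+e^{-x}},
\qquad
\text{Rank: } f(x)=\alpha\,\mathbb P_\mu(R\le x).
$$

For Rank, $f$ depends on the instance.

Geng et al. score a trajectory by $\bar h=\frac1H\sum_th_t$ rather than by $R$. Using $R$ rules out failures caused by a mismatch between score and objective. We also prove our failure results for their score.

The *worst-case loss* of a rule is

$$
\mathcal L_H(f)=\sup\ \max_s\big(V^\mu(s)-V^{\hat\pi}(s)\big)_+ ,
$$

where the supremum is over instances of horizon $H$ and greedy policies. Restricting to deterministic instances defines $\mathcal L_H^{\rm det}(f)$. A rule is *safe* on a class if its loss there is zero.

## 4 Exponential Blending

### 4.1 Motivation

Suppose the trajectories on a transition into $s$ have collected reward $x$ so far. Then (1) moves the backed-up value toward

$$
\frac{\mathbb E[f(x+G_s)G_s]}{\mathbb E[f(x+G_s)]}.
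$$

The same future can therefore receive different values depending on the past. One transition may lead the learner into $s$ by valuing an uncertain continuation highly. The transitions out of $s$ may be dominated by trajectories with a different past, which value that continuation less. The learner then gives up what it came for. For exponential $f$, the dependence on $x$ cancels.

### 4.2 Algorithm

Choose endpoints $0<\lambda_-\le\lambda_+\le1$.

**Step 1: Computing returns.** Compute $h_t$ along every trajectory.

**Step 2: Interpolating geometrically.** In the episodic setting, set $\lambda_t=\lambda_-(\lambda_+/\lambda_-)^{R}$ for all $t$. In a stationary discounted problem with rewards in $[0,1]$, set

$$
\lambda_t=\lambda_-(\lambda_+/\lambda_-)^{(1-\gamma)h_t}. \tag{2}
$$

**Step 3: Relabeling.** As in HUBL, use $\tilde r_t=r_t+\gamma\lambda_{t+1}h_{t+1}$ and $\tilde\gamma_t=\gamma(1-\lambda_{t+1})$.

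In the episodic setting, this is the only regular rule with the given endpoints that is safe on all deterministic instances, as we show next.

## 5 Understanding Blending in Hindsight

### 5.1 The Exact Loss in Stochastic MDPs

**Theorem 1.** *For a fixed rule $f$, let $\omega=f(1)-f(0)$. For Rank, let $\omega=\alpha$. Let $\phi^n$ be the $n$-fold iterate of*

$$\phi(v)=v+\omega v(1-v).$$

*In every instance and at every state,*

$$
V^\mu(s)\le\phi^{H-2}\big(V^{\hat\pi}(s)\big).
$$

*Conversely, for every $u\in(0,1)$ there are instances with a single initial state $s_1$ in which $V^{\hat\pi}(s_1)=u$ and $V^\mu(s_1)$ is arbitrarily close to $\phi^{H-2}(u)$. Hence $\mathcal L_H(f)=\max_{u\in[0,1]}[\phi^{H-2}(u)-u]$, and for $H\ge3$,*

$$
\tanh\Big(\tfrac{H-2}{4}\log(1+\omega)\Big)
\le\mathcal L_H(f)\le
\tanh\Big(\tfrac{H-2}{4}\log\tfrac1{1-\omega}\Big).
$$

The proof is in Appendix A. Only the endpoints of $f$ matter, and for $H\ge3$ only constant rules are safe.

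The extremal instances pay all reward at the last step, so $\bar h=R$ and they apply to the published score as well. For Rank with $\alpha=0.1$, the value Geng et al. recommend, the undiscounted worst-case loss at $H=100$ exceeds $0.98$.

### 5.2 The Critical Horizon in Deterministic MDPs

For a regular rule, define

$$
\chi(f)=\min_{\substack{0\le d\le1\\ x,y\in[0,1-d]}}
\frac{f(y)\,f(x+d)}{f(y+d)\,f(x)}\in(0,1].
$$

By Cauchy's functional equation, $\chi(f)=1$ exactly when $f$ is exponential. With the convention $0^0=1$, let

$$
H_f=\sup\big\{H\in\mathbb N,\ H\ge2:\ (1-f(1))^{H-2}\ge1-\chi(f)\big\}.
$$

**Theorem 2.** *Let $f$ be regular.*

1. *$\mathcal L^{\rm det}_H(f)\le f(1)\,(1-\chi(f))\,(H-H_f)_+$. In particular, $f$ is safe on deterministic instances with $H\le H_f$.*
2. *If $f$ is log-concave, then $\chi(f)=f(0)f(1)/f(1/2)^2$ and this threshold is exact:*
$$
\mathcal L_H^{\rm det}(f)=0
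\iff
(1-f(1))^{H-2}+\frac{f(0)f(1)}{f(1/2)^2}\ge1 .
$$
3. *In general, $\mathcal L_H^{\rm det}(f)>0$ whenever $(1-f(0))^{H-2}<1-\chi(f)$.*

The proof is in Appendix B. For example, Sigmoid with $\alpha=0.1$ and score $R$ is safe on deterministic instances exactly when $H\le39$.

The threshold arises because maximization gives $\tilde V$ a margin over the weighted means of the behavior's returns. Each blending step erodes this margin. Safety lasts as long as the margin covers the disagreement between different pasts.

### 5.3 A Zero–One Law

At long horizons, the loss of a non-exponential rule approaches the entire range of returns.

**Theorem 3.** *If $f$ is exponential, then $\mathcal L_H^{\rm det}(f)=0$ for all $H$. For every other regular rule, and for Rank, $\mathcal L_H^{\rm det}(f)\to1$. More precisely, fix $\varepsilon\in(0,1)$.*

1. *For each such rule and all sufficiently large $H$, there is a deterministic instance with a single initial state $s_1$ such that*
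$$V^\mu(s_1)>1-\varepsilon\qquad\text{and}\qquad V^{\hat\pi}(s_1)<\varepsilon.$$
*For Rank, $H=O\big(\frac1{\alpha\varepsilon}\log\frac2{\alpha\varepsilon}\big)$ suffices.*
2. *For Sigmoid and Rank with the published score $\bar h$, and any $\alpha\in(0,1]$, there is a deterministic instance in which these two inequalities hold for all $\gamma$ sufficiently close to $1$.*
3. *For Rank with the published score and any fixed $\alpha,\gamma\in(0,1]$, there is a deterministic instance with $V^{\hat\pi}(s_1)<\varepsilon V^\mu(s_1)$.*

The proof is in Appendix C. Since $\chi$ is unchanged by scaling $f$, reducing $\alpha$ postpones the failure but does not prevent it.

### 5.4 Stationary Discounted MDPs

**Theorem 4.** *Consider a finite deterministic MDP with $\gamma<1$, rewards in $[0,1]$, a stationary behavior policy and untruncated Monte-Carlo returns. Use rule (2) with $\lambda_-<\lambda_+$, and let $\beta=(1-\gamma)\log(\lambda_+/\lambda_-)$. Then at every state,*

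$$
V^{\hat\pi}(s)\ \ge\ \frac{\mathbb E[G_se^{\beta G_s}]}{\mathbb E[e^{\beta G_s}]}\ \ge\ V^\mu(s).
$$

*The second inequality is strict unless $G_s$ is constant.*

The proof is in Appendix D.

**Remark.** Under stochastic dynamics, any rule becomes safe if $\lambda$ is replaced by $\mathbb E_\mu[\lambda\mid s,a,s']$ (Appendix A.1). This preserves the expected discount of every transition, but it requires estimating a conditional mean.

## 6 Conclusion

Choosing the blending factor in hindsight introduces an error that more data cannot remove. Under stochastic dynamics, its worst-case size is determined by the range of the rule. Under deterministic dynamics, the shape of the rule matters, and the exponentials are the only regular rules that are safe at all horizons.

## A Extended Results for Theorem 1

### A.1 Technical Lemmas

Let $M(s)$ be the largest possible value of $G_s$. Call $y$ *admissible* at $s$ if $0\le y\le1-M(s)$. The reward collected before reaching $s$ is always admissible at $s$. If $y$ is admissible at $s$, then $y+r(s,a)$ is admissible at each successor $s'$.

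Given a transition $(s,a,s')$, write $R=X+h'$, where $X$ is the reward collected before $s'$. By the Markov property, $h'$ is conditionally independent of $X$ and has the law of $G_{s'}$. Define

$$
\Delta(s,a)=\mathbb E_\mu\big[\lambda(h'-\tilde V(s'))\mid s,a\big].
$$

**Lemma 5.** *For every rule, $V^\mu\le\tilde V\le M$. For $s$ in layer $t$,*

$$
\tilde V(s)-V^{\hat\pi}(s)=\mathbb E_{\hat\pi}\Big[\sum_{k=t}^{H-1}\Delta(s_k,a_k)\ \Big|\ s_t=s\Big].
$$

*Proof.* Use backward induction. The bound $\tilde V\le M$ is immediate from (1). Since $f$ is nondecreasing, Chebyshev's association inequality gives $\mathbb E[f(x+G_{s'})(G_{s'}-V^\mu(s'))]\ge0$ for each admissible $x$. Together with $\tilde V(s')\ge V^\mu(s')$, this gives $\tilde Q\ge Q^\mu$, and hence $\tilde V\ge V^\mu$.

Finally, (1) reads $\tilde Q(s,a)=r(s,a)+\mathbb E\tilde V(s')+\Delta(s,a)$. Telescoping along $\hat\pi$ gives the identity. ∎

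If $\lambda$ is instead a function of $(s,a,s')$, the covariance term in this proof is zero and the lemma still holds. Then $\Delta=\mathbb E[\lambda(V^\mu(s')-\tilde V(s'))]\le0$, so $V^{\hat\pi}\ge\tilde V\ge V^\mu$. This proves the remark in Section 5.4.

**Conventions for the constructions.** A *path* is a chain of otherwise unused states, each with one action and zero reward. An action *pays $c$ at the end* if it leads along a path to a layer-$H$ state whose only action has reward $c$. On such a path $h'=\tilde V(s')=c$, so blending has no effect. Unspecified rewards are zero.

Each construction has a parameter $\delta$ that affects only behavior probabilities. The solution of (1) is continuous in its coefficients. Therefore strict inequalities obtained in the limit $\delta\to0$ hold for all small $\delta>0$.

### A.2 Proof of Theorem 1

**Upper bound.** The map $\phi$ sends $[0,1]$ to itself, is increasing and concave, and satisfies $\phi(v)\ge v$. Its iterates have the same properties. We show that for $s$ in layer $t\le H-1$ and admissible $y$,

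$$
y+\tilde V(s)\le\phi^{H-1-t}\big(y+V^{\hat\pi}(s)\big). \tag{3}
$$

On layer $H$ we have $\tilde V=M=V^{\hat\pi}$. Hence $\Delta\le0$ on layer $H-1$, and Lemma 5 gives (3) there.

For $t\le H-2$, take $a=\hat\pi(s)$ and $y'=y+r(s,a)$. Condition on $(s,a,s')$, and put $Z=y'+h'$ and $w=y'+\tilde V(s')$. Both lie in $[0,1]$, and $\mathbb EZ\le w$ by Lemma 5. Using $0\le\lambda-f(0)\le\omega$ and $(Z-w)_+\le(1-w)Z$, we get

$$
\mathbb E[\lambda(Z-w)]\le f(0)\,\mathbb E[Z-w]+\omega\,\mathbb E(Z-w)_+\le\omega w(1-w).
$$

Thus $y+\tilde V(s)\le\mathbb E_{s'}\phi(y'+\tilde V(s'))$. The induction hypothesis and Jensen's inequality give (3). Taking $y=0$ and using $V^\mu\le\tilde V$ proves the upper bound.

**Lower bound.** The case $H=2$ is trivial, so let $H\ge3$. Set $v_{H-1}=u$ and $v_t=\phi(v_{t+1})-\eta$, with $\eta>0$ small enough that all $v_t\in(0,1)$. Use states $s_1,\dots,s_{H-1}$ and the following actions.

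- At $s_1$, *stop* pays $v_1$ at the end.
- At $s_t$ with $t\ge2$, *gamble* moves at random to a path paying $1$ at the end, with probability $v_t$, or to one paying $0$.
- At $s_t$ with $t\le H-2$, *continue* leads to $s_{t+1}$. The behavior takes it with probability $\delta$.

The stop or gamble action at $s_t$ has $\tilde Q$-value $v_t$. As $\delta\to0$, $G_{s_{t+1}}$ converges in law to a Bernoulli variable with mean $v_{t+1}$. Therefore

$$
\tilde Q(s_t,\text{continue})\ge v_{t+1}+\mathbb E[\lambda(h'-v_{t+1})]\longrightarrow\phi(v_{t+1})>v_t .
$$

This also holds for Rank, because $f(1)=\alpha$ and $f(0)\le\alpha\delta$. So for small $\delta$ the learner always continues and obtains $u$, while $V^\mu(s_1)\to v_1$. Finally, $v_1\to\phi^{H-2}(u)$ as $\eta\to0$.

**Explicit bounds.** Applying $\phi$ multiplies the odds $v/(1-v)$ by $1+\omega/(1-\omega v)$, which lies in $[1+\omega,\,1/(1-\omega)]$. The largest difference between two probabilities with odds ratio $K$ is $(\sqrt K-1)/(\sqrt K+1)=\tanh(\frac14\log K)$. ∎

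## B Extended Results for Theorem 2

### B.1 Technical Lemmas

Write $\chi=\chi(f)$ and $\psi_\theta(z)=z_+-\theta(-z)_+$. Define

$$
\theta_t=
\begin{cases}
\big(1-(1-f(1))^{H-t}\big)/\chi & \text{if } H-t+2\le H_f,\\
1/\chi&\text{otherwise.}
\end{cases}
$$

In the first case $\theta_t\le1$. In both cases $\theta_t\le1/\chi$.

**Lemma 6.** *In a deterministic instance, for $s$ in layer $t$ and every admissible $y$,*

$$
\mathbb E\big[f(y+G_s)\,\psi_{\theta_t}(G_s-\tilde V(s))\big]\le0 .
$$

*Proof.* On layer $H$ we have $G_s\le\tilde V(s)$, so the claim holds. For $t<H$, the function $\psi_{\theta_t}$ is nondecreasing and $\tilde V(s)\ge\tilde Q(s,a)$. It therefore suffices to prove the claim conditionally on each first action $a$, with $\tilde Q(s,a)$ in place of $\tilde V(s)$.

Let $s'$ be the successor. Put $G=G_{s'}$, $v=\tilde V(s')$, $y'=y+r(s,a)$ and $g(z)=\mathbb E[f(X+z)\mid s,a]$. By (1),

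$$
w:=\tilde Q(s,a)-r(s,a)=(1-\bar\lambda)v+\bar\lambda m,
\qquad \bar\lambda=\mathbb Eg(G)\in(0,f(1)],
\qquad m=\frac{\mathbb E[g(G)G]}{\bar\lambda}.
$$

Let $\nu$ be the law of $G$ reweighted by $f(y'+G)$ and normalized. We must show $\mathbb E_\nu\psi_{\theta_t}(G-w)\le0$. The induction hypothesis gives $\mathbb E_\nu\psi_{\theta_{t+1}}(G-v)\le0$.

For each $x$ admissible at $s'$, the function $f(x+z)/f(y'+z)$ varies by a factor of at most $1/\chi$ on the support of $G$. Averaging over $x$ preserves this property. Hence $g(z)/f(y'+z)$ is proportional to a function $k(z)\in[1,1/\chi]$, and

$$m=\mathbb E_\nu[k(G)G]/\mathbb E_\nu k(G).$$

*Case I: $H-t+2>H_f$.* We have $\mathbb E_\nu\psi_{1/\chi}(G-m)\le\mathbb E_\nu[k(G)(G-m)]=0$. Also $\mathbb E_\nu\psi_{1/\chi}(G-v)\le0$, because $\theta_{t+1}\le1/\chi$. Since $w\ge\min(m,v)$, the claim follows.

*Case II: $H-t+2\le H_f$.* Here $\theta_{t+1}\le\theta_t\le1$ and

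$$\theta_t=(1-f(1))\theta_{t+1}+f(1)/\chi.$$

Let $A=\mathbb E_\nu(G-w)_+$ and $B=\mathbb E_\nu(w-G)_+$, and suppose that $A>\theta_tB$.

The function $z\mapsto\mathbb E_\nu\psi_{\theta_{t+1}}(G-z)$ is nonincreasing and $1$-Lipschitz. It is positive at $w$ and nonpositive at $v$. Hence

$$v-w\ge A-\theta_{t+1}B>0.$$

This forces $m\le w$. Since $\mathbb E_\nu k(G)\ge1$,

$$
m-w\ge(m-w)\,\mathbb E_\nu k(G)=\mathbb E_\nu[k(G)(G-w)]\ge A-B/\chi .
$$

Combining the two bounds gives

$$
0=(1-\bar\lambda)(v-w)+\bar\lambda(m-w)
\ge A-\big[(1-\bar\lambda)\theta_{t+1}+\bar\lambda/\chi\big]B
\ge A-\theta_tB>0,
$$

a contradiction. ∎

**Lemma 7.** *Suppose that $d>0$ and $x,y\in[0,1-d]$ satisfy*

$$
\frac{f(y)f(x+d)}{f(y+d)f(x)}<1-(1-f(x+d))^{H-2}. \tag{4}
$$

*Then $\mathcal L_H^{\rm det}(f)>0$.*

*Proof.* Condition (4) forces $H\ge3$. Let $Z$ equal $d$ with probability $q$ and $0$ otherwise. For $b\in\{x,y\}$, put $\bar\lambda_b=\mathbb Ef(b+Z)$ and $m_b=\mathbb E[f(b+Z)Z]/\bar\lambda_b$. Let

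$$W=m_x+(1-\bar\lambda_x)^{H-2}(d-m_x).$$

Since $d-m_b=d(1-q)f(b)/\bar\lambda_b$, the ratio $(d-m_y)/(d-W)$ converges, as $q\to1$, to the left side of (4) divided by the right side. So we can fix $q<1$ with $W<m_y$. Choose $c$ and $c'$ with

$$
W<c<m_y,\qquad c<c'<c+\bar\lambda_y(m_y-c).
$$

The instance has two equally likely initial states $s_x,s_y$ and a state $z$ in layer $2$.

- At $s_x$, the only action has reward $x$ and leads to $z$.
- At $s_y$, *enter* has behavior probability $\delta$, has reward $y$, and leads to $z$. The other action pays $y+c'$ at the end.
- At $z$, *stop* has behavior probability $\delta$ and pays $c$ at the end. The other action leads along a path to a layer-$H$ state with two actions. Their rewards are $d$ and $0$, and their behavior probabilities are $q$ and $1-q$.

All returns lie in $[0,1]$. Let $\delta\to0$. A trajectory through $z$ has then collected $x$ with probability tending to one. So each of the $H-2$ transitions toward the final choice applies the map $v\mapsto m_x+(1-\bar\lambda_x)(v-m_x)$. Starting from $v=d$, this gives value $W<c$ at $z$, and the learner stops there.

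The law of $G_z$ converges to that of $Z$. Hence

$$\tilde Q(s_y,\text{enter})\to y+c+\bar\lambda_y(m_y-c)>y+c',$$

and the learner enters. Thus $V^{\hat\pi}(s_y)=y+c$, whereas $V^\mu(s_y)\to y+c'$. ∎

### B.2 Proof of Theorem 2

**Part 1.** Consider a transition into a state $s'$ in layer $t$. Its $\Delta$ is an average, over admissible $x$, of $A_x-B_x$, where

$$
A_x=\mathbb E\big[f(x+G_{s'})(G_{s'}-\tilde V(s'))_+\big],\qquad
B_x=\mathbb E\big[f(x+G_{s'})(\tilde V(s')-G_{s'})_+\big].
$$

Lemma 6 gives $A_x\le\theta_tB_x$. If $H-t+2\le H_f$, then $\Delta\le0$. Otherwise $A_x-B_x\le(1-\chi)A_x\le(1-\chi)f(1)$. The second case occurs for $(H-H_f)_+$ values of $t\in\{2,\dots,H\}$. Lemma 5 completes the proof.

**Part 2.** If $f$ is log-concave, then $f(z+d)/f(z)$ is nonincreasing in $z$. For fixed $d$, the minimum defining $\chi$ is thus attained at $y=0$ and $x=1-d$, where it equals $f(0)f(1)/(f(d)f(1-d))$. By log-concavity, this is smallest at $d=1/2$. For $H>H_f$, apply Lemma 7 with $y=0$ and $x=d=1/2$.

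**Part 3.** Apply Lemma 7 to a triple attaining $\chi$, using $f(x+d)\ge f(0)$. ∎

## C Extended Results for Theorem 3

### C.1 Technical Lemmas

Fix $p\in(0,1/4)$. A *trap at level $w$* is a triple $(\ell,u,x)$ with

$$
p\le\ell<w<u\le1-p,\qquad |x|\le p,\qquad
\frac{f(u)}{f(\ell)}>\frac{f(u+x)}{f(\ell+x)} .
$$

Its *lottery* is the variable $Z\in\{\ell,u\}$ whose law is determined by

$$
\mathbb E[f(x+Z)(Z-w)]=0. \tag{5}
$$

Its *gain* is $\mathbb E[f(Z)(Z-w)]$. The ratio inequality makes the gain positive.

**Lemma 8.** *Let $f$ be regular, with $\log f$ not affine on $[p,1-p]$. Then there is $\eta>0$ such that every $w\in[2p,\,1-3p/2]$ has a trap with gain at least $\eta$.*

*Proof.* Suppose some $w\in(p,1-p)$ has no trap, and write $F=\log f$. Fix $d$, and consider the intervals of length $d$ inside $[p,1-p]$ that contain $w$ in their interior. If two of them are translates by at most $p$, then $F$ has the same increment on both, since otherwise one would give a trap. Their left endpoints form an interval, so all these increments are equal.

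Thus $F(w+a)-F(w-b)$ depends only on $a+b$, for $0<a<1-p-w$ and $0<b<w-p$. Comparing the pairs $(a+e,b)$ and $(a,b+e)$ gives

$$
F(w+a+e)-F(w+a)=F(w-b)-F(w-b-e).
$$

So for each small $e>0$, all increments of length $e$ on either side of $w$ are equal. By continuity, $F$ is affine on each side, with the same slope. Hence it is affine on $[p,1-p]$, a contradiction.

A trap at $w$ remains a trap at nearby levels, and its gain is continuous in the level. Compactness gives $\eta$. ∎

### C.2 Proof of Theorem 3

An exponential rule has $\chi=1$ and $H_f=\infty$, so it is safe by Theorem 2.

**Construction.** Let $f$ be regular and not exponential. Choose $p\le\varepsilon/4$ such that $\log f$ is not affine on $[p,1-p]$, and take $\eta$ from Lemma 8. Choose equally spaced levels

$$1-3p/2=w_1>w_2>\dots>w_n=2p$$

with spacing $\rho<\min(\eta/2,p/4)$, and put $w_{n+1}=w_n-\rho$. For $i\le n$, let $(\ell_i,u_i,x_i)$ be a trap at $w_i$ with lottery $Z_i$ and gain at least $\eta$. Take any $H\ge2n+3$ with

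$$
(1-f(0))^{H-2n-1}<\rho. \tag{6}
$$

The instance has an initial state $s_1$ and a chain

$$S_1\to L_1\to S_2\to\dots\to L_n\to S_{n+1},$$

with $S_i$ in layer $2i$ and $L_i$ in layer $2i+1$. Each arrow is an action *continue* with behavior probability $\delta$. The other actions are as follows.

- At $S_i$, *stop* pays $w_i+2\rho-p$ at the end.
- At $L_i$, *gamble* leads along a path to a layer-$H$ state with two actions, whose rewards are $u_i-p$ and $\ell_i-p$. The behavior chooses between them according to the law of $Z_i$.
- At $s_1$, each chain state has its own *feed* action, which has behavior probability $\delta$ and leads to that state along a path. Its immediate reward is $p$ for $S_i$ and $p+x_i$ for $L_i$.
- The remaining probability at $s_1$ is split in the ratio $(1-p):p$ between *expert* and *idle*. Expert has immediate reward $p/2$ and pays $1-2p$ at the end, for a total of $w_1$. Idle pays $0$.

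All transitions are deterministic. The first reward lies in $[0,2p]$, the last lies in $[0,1-2p]$, and all others vanish. So all returns lie in $[0,1]$.

**The greedy policy.** Each chain state receives mass $\delta$ from its feed action and $O(\delta^2)$ from its predecessor. As $\delta\to0$, the past reward at a chain state therefore concentrates on its feed reward. The future return concentrates on the outcomes of its stop or gamble action.

On the chain, write $Q=p+\lim_{\delta\to0}\tilde Q$. Clearly $Q(S_i,\text{stop})=w_i+2\rho$. We bound the other three values.

1. On the gamble path from $L_i$, the total return is $x_i+Z_i$ in the limit. By (5), each transition applies the map $v\mapsto w_i+(1-\bar\lambda_i)(v-w_i)$, where $\bar\lambda_i=\mathbb Ef(x_i+Z_i)\ge f(0)$. There are $H-2i-1$ transitions, and we start from $v=u_i$. By (6),
$$Q(L_i,\text{gamble})<w_i+\rho.$$

2. On the transition into $S_{i+1}$, the limiting Monte-Carlo return equals the stop payment, and $\tilde V(S_{i+1})$ is at least that payment. Whatever the blending factors are,
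$$Q(L_i,\text{continue})\ge w_{i+1}+2\rho=w_i+\rho.$$

3. On the transition from $S_i$ to $L_i$, the total return is $Z_i$ in the limit. This transition applies the nondecreasing map $v\mapsto v+\mathbb E[f(Z_i)(Z_i-v)]$ to a value $v\ge w_i$. Hence
$$Q(S_i,\text{continue})\ge w_i+\eta>w_i+2\rho.$$

So the learner continues wherever it can. By the argument in item 2, the feed action to $S_1$ has limiting $\tilde Q$-value at least $w_1+2\rho$. This beats expert and idle.

For small $\delta$, the learner therefore takes some feed action, follows the chain, and stops at $S_{n+1}$. Thus

$$
V^{\hat\pi}(s_1)\le2p+(w_n+\rho-p)<4p\le\varepsilon,
\qquad
V^\mu(s_1)\to(1-p)w_1>1-3p>1-\varepsilon.
$$

This proves part 1 for regular rules.

**Rank.** Use the same construction with $p=\varepsilon/4$. As $\delta\to0$, the law of $R$ concentrates on $0$ and $w_1$. So Rank converges pointwise to the function $f$ that equals $\alpha p$ on $[0,w_1)$ and $\alpha$ on $[w_1,1]$.

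The argument above used continuity of $f$ only to find traps. For this $f$, the triple $(p,1-p,-p)$ is a trap at every $w\in[2p,w_1]$, with gain

$$
\alpha(1-p)\frac{(w-p)(1-p-w)}{1-2p}\ge\frac{\alpha p}{4}.
$$

We can therefore take $\rho$ of order $\alpha p$ and $n=O(1/(\alpha p))$. Condition (6) then holds with $H=O\big(\frac1{\alpha p}\log\frac1{\alpha p}\big)$. This completes part 1.

**Rank with the published score.** Fix $\gamma\in(0,1]$. In the Rank instance, multiply each layer-$H$ reward by $\gamma^{-(H-1)}$. Multiplying layer $t$ of the discounted recursion (1) by $\gamma^{t-1}$ recovers the undiscounted recursion with the original rewards. It remains to check the blending factors.

A trajectory with original first and last rewards $(a,b)$ now has

$$H\bar h=a+Kb,\qquad K=\gamma^{-(H-1)}\sum_{j=0}^{H-1}\gamma^j\ge1.$$

Items 1 and 3 use only the factors of trajectories with $(a,b)\in\{0,p\}\times\{0,1-2p\}$. The pair $(p,1-2p)$ scores above expert, whose pair is $(p/2,1-2p)$. The other three score strictly below expert and at least as high as idle. Their limiting factors are therefore $\alpha,\alpha p,\alpha p,\alpha p$, exactly as before, and both value bounds hold.

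Finally, multiply all rewards by $\gamma^{H-1}$. This restores the normalization of rewards, preserves ranks and greedy policies, and scales both values by $\gamma^{H-1}$. Taking $\gamma$ near $1$ gives part 2 for Rank: the instance tends to the one for $\gamma=1$, and the strict inequalities persist. Starting from $\varepsilon/2$ in place of $\varepsilon$ gives part 3.

The instance in part 2 can be kept fixed as $\gamma$ varies. Indeed, for $\gamma$ near $1$ the four score comparisons above are unchanged, so those four factors stay within $O(\delta)$ of their limits, uniformly in $\gamma$. All other factors enter items 1–3 only through events of conditional probability $O(\delta)$, or through bounds valid for arbitrary factors.

**Sigmoid with the published score.** Sigmoid is regular and not exponential. Take its instance from part 1, with $\delta$ fixed so that all comparisons are strict. Prepend a path of length $N$. At $\gamma=1$,

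$$\bar h=\sum_{k=1}^H\frac{N+k}{N+H}\,r_k\longrightarrow R\qquad(N\to\infty).$$

So the blending factors, and hence the $\tilde Q$-values at the original states, converge to those of the original instance. All strict comparisons persist for large $N$. With $N$ fixed, they persist for $\gamma$ near $1$ by continuity. ∎

## D Extended Results for Theorem 4

Let $m_b(s)=\mathbb E[G_se^{bG_s}]/\mathbb E[e^{bG_s}]$. Its derivative in $b$ is the variance of $G_s$ under the tilted law. So it is nondecreasing in $b$, and strictly increasing unless $G_s$ is constant. Since $m_0=V^\mu$, this proves the second inequality.

Let $s'$ denote the successor of $(s,a)$, and put $\bar\lambda(s')=\lambda_-\mathbb Ee^{\beta G_{s'}}$. Under rule (2), $\tilde V$ is the fixed point of the monotone contraction

$$
(\tilde TV)(s)=\max_a\Big\{r(s,a)+\gamma\bar\lambda(s')m_\beta(s')+\gamma(1-\bar\lambda(s'))V(s')\Big\}.
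$$

Conditioning on the first action shows that $m_\beta(s)$ is a convex combination of the numbers $r(s,a)+\gamma m_{\gamma\beta}(s')$. This step uses determinism. Since $m_{\gamma\beta}\le m_\beta$,

$$
m_\beta(s)\le\max_a\{r(s,a)+\gamma m_\beta(s')\}=(\tilde Tm_\beta)(s).
$$

That is, $m_\beta$ is improvable in the sense of Cheng et al. (2021). Iterating $\tilde T$ gives $\tilde V\ge m_\beta$.

Substituting this into the fixed-point equation gives $\tilde V(s)\le r(s,\hat\pi(s))+\gamma\tilde V(s')$. Iterating along $\hat\pi$ yields $V^{\hat\pi}\ge\tilde V\ge m_\beta$. ∎

## E Limitations and Future Work

Our results are worst-case statements about tabular learning with unlimited data from a Markov behavior policy. The lower bounds use rarely taken actions, which a base method with non-vanishing behavior regularization might avoid. They do not contradict the theorems or the empirical gains of Geng et al. (2024), and we have not tested exponential blending experimentally.

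For rules that are not log-concave, Theorem 2 only brackets the critical horizon. Its counterexample violates improvement at one of two initial states, so the threshold for the value averaged over initial states may be larger. We also leave open the exact deterministic loss at finite horizons beyond the threshold.
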